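# One Rounding Rule for Every Site: The Memory Cost of Matching Stochastic Rounding and Round-to-Nearest on I.I.D. Fixed-Point Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one rounding rule be as accurate as the better of stochastic rounding (SR) and round-to-nearest (RN) wherever it is used? Chatelain and de Oliveira Castro found that the better rule changes from one site of a transformer to another, and chose it by experiment. We determine how much memory it takes to avoid this choice, for sums of at most $n$ i.i.d. terms on a uniform grid. A rounding unit sees the terms and keeps $M$ states, but does not read the accumulator. We compare its mean squared error with one squared ulp plus the smaller of the mean squared errors of SR and RN.

For large $n$ and $M\le n^{1/3}$, the best worst-case ratio for a unit without a clock is $\Theta(\sqrt{n/M^3})$. Keeping the ratio below a sufficiently large constant therefore takes $\frac13\log_2 n+O(1)$ bits of state. If the unit knows the step number, it takes $\frac15\log_2 n+O(\log\log n)$ bits. Both are fewer than the $\frac12\log_2 n+O(1)$ extra bits that a widened SR accumulator needs. The lower bounds show that a small unit cannot follow a drifting sum without being noisy on a centered one.

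## 1 Introduction

A low-precision reduction loses part of each term. RN discards that part, which is cheap when the discarded parts cancel and expensive when they share a sign. SR preserves it on average, at the cost of added variance.

Chatelain and de Oliveira Castro (2026) observed both outcomes in DistilGPT-2. With six significand bits in the multilayer perceptron, perplexity grows by a factor of 1.15 under SR and 2.21 under RN. At the language-model head, the excess loss is 4.40 nats under SR and 2.12 under RN. They explain the reversal through a drift–variance decomposition and assign a rule to each site after a series of sweeps.

A natural improvement would be a single rule that needs no sweeps. It could interpolate between SR and RN, correlate its thresholds, or spend a few bits to recognize the kind of site it serves. We therefore ask: *how much state does one rounding unit need to match the better of SR and RN at every site?*

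We model a site as a sum of at most $n$ i.i.d. terms on a uniform grid, with a write-only accumulator and an error floor of one ulp (Section 2.3). For large $n$, our contributions are the following.

- We introduce **drift-triggered stochastic rounding** (Section 3). With $M\le n^{1/3}$ states and no clock, its mean squared error is within $O(\sqrt{n/M^3})$ of the better rule. Spending those states on a wider SR accumulator gives $\Theta(\sqrt n/M)$. A clocked variant attains a constant ratio with $O(n^{1/5}\log^{16}n)$ states.
- We prove a **response–variance inequality** for finite-state machines that emit integers (Section 4.2). It bounds the drift a unit can follow in terms of its variance on centered input.
- We deduce **lower bounds for every unit in the model** (Section 4.3). Without a clock, the ratio is $\Omega(\sqrt{n/M^3})$ for $M\le n^{1/3}$. With a clock and a free random seed, it is $\Omega((n/M^5)^{1/9})$ for $M\le n^{1/5}$. The exponents $1/3$ and $1/5$ are thus optimal.

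## 2 Background and related work

### 2.1 Stochastic rounding

Write $\mathrm{SR}_h(y)$ for the unbiased random rounding of $y$ to one of its neighbors in $h\mathbb Z$. If $w\in h\mathbb Z$, the error $\eta=\mathrm{SR}_h(w+r)-(w+r)$ satisfies

$$\mathbb E\eta=0,\qquad |\eta|\le h,\qquad \mathbb E\eta^2\le h|r|. \tag{1}$$

Indeed, the variance is $d(h-d)$, where $d\le|r|$ is the distance from $w+r$ to the grid.

Connolly et al. (2021) give probabilistic error bounds for SR, and El Arar et al. (2026) survey recent work. Sao et al. (2026) separate the effects of the mean and variance of i.i.d. terms on summation error. Mikaitis and Woolfenden (2026) study the detection of stagnation.

The closest work on intermediate rules is that of Xia et al. (2020), who tune the rounding probability to trade bias against variance. Such rules are one-state units in our model. We know of no earlier bound on the memory needed to compete with both SR and RN.

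### 2.2 Detecting bias with finite memory

Recognizing drift resembles testing a coin. Hellman and Cover (1970) showed that a time-invariant automaton needs on the order of $1/\beta$ states to detect a bias $\beta$. For time-varying programs of length $n$, Braverman et al. (2021) located the transition from logarithmic to polynomial width at $\beta=n^{-1/3}$. Lemma 7 below is a bound of this kind, and we do not present it as a contribution.

A lower bound for testing does not settle our question. A rounding unit writes to an unbounded accumulator, and SR follows drift without detecting it at all. Theorem 8 covers such outputs by using the fact that the increments are integers. Its role resembles that of the constrained risk inequality of Brown and Low (1996), where unusual accuracy under one distribution forces error under another.

Our constructions combine sequential tests (Wald, 1945) with the approximate counter of Morris (1978). The idea of letting the clock hold part of the state comes from Braverman et al. (2021).

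### 2.3 The model under study

We measure values in ulps, so the accumulator is an integer. Each real term splits as $x=[x]+r$, where $[x]=\lfloor x+\frac12\rfloor$ and the *residual* $r$ lies in $[-\frac12,\frac12)$. RN adds $[x]$ to the accumulator, and SR adds $\mathrm{SR}_1(x)$.

**Rounding units.** A unit with $M$ states starts in a fixed state. From its state, the current term and fresh randomness, it chooses an integer increment and its next state. Its result $\hat S_m$ after $m$ terms is the sum of the increments, plus an optional real read-out that depends on the final state. The unit is *faithful* if it has no read-out and every increment is $\lfloor x\rfloor$ or $\lceil x\rceil$. Our constructions are faithful. The lower bounds do not require this.

A *clock-free* unit uses the same rule at every step. The rule and read-out of a *clocked* unit may also depend on the step number and on a random seed independent of the terms. Neither is counted in $M$. Both kinds of unit may be designed for a given $n$.

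**Sites.** A site consists of a length $1\le m\le n$ and a law for i.i.d. terms $x_1,\dots,x_m$. With $S_m=\sum_k x_k$, the error of a unit is $\mathcal E=\mathbb E(\hat S_m-S_m)^2$. Put $\mu=\mathbb Er$ and $a=\mathbb E|r|$. Then

$$\mathcal E_{\rm RN}=m^2\mu^2+m\operatorname{Var}r\ \ge\ m\,\mathbb Er^2\ \ge\ ma^2,\qquad \frac{ma}2\le\mathcal E_{\rm SR}=m\,\mathbb E\big[|r|(1-|r|)\big]\le ma. \tag{2}$$

The *ratio* of a unit is the least $K$ such that, at every site,

$$\mathcal E\le K\big(1+\min\{\mathcal E_{\rm RN},\mathcal E_{\rm SR}\}\big). \tag{3}$$

The added 1 prevents errors far below one ulp from deciding the comparison.

Suppose a reduction error moves the logits along a fixed direction $v$, with fixed Fisher matrix $H$. The drift-curvature and variance terms of Chatelain and de Oliveira Castro (2026) then total $\frac12(v^\top Hv)\,\mathcal E$ on average. In that setting, ratios of errors are ratios of their quadratic loss.

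**Guarded SR.** The usual way to spend $M$ states is to keep a fraction $f\in\{0,\frac1M,\dots,1-\frac1M\}$, initially zero. On each term, *guarded SR of resolution $M$* computes $y=\mathrm{SR}_{1/M}(f+r)$, adds $[x]+\lfloor y\rfloor$, and keeps $f=y-\lfloor y\rfloor$. The carry $\lfloor y\rfloor$ is zero or the sign of $r$, so the increments are faithful. With read-out $f$, this is SR in an accumulator with $\log_2M$ extra bits.

**Proposition 1.** *For $n\ge16$ and $M\le\sqrt n/2$, the ratio of guarded SR with read-out lies between $\sqrt n/(4M)$ and $\sqrt n/(2M)$.*

*Proof.* By (1), $\mathcal E\le ma/M$. By (2), $ma\le\frac12\sqrt n\,(1+\mathcal E_{\rm RN})$ and $ma\le2\mathcal E_{\rm SR}$. This gives the upper bound. For $n$ terms $\pm\theta$ with fair signs and $\theta=n^{-1/2}$, we have $\mathcal E_{\rm RN}=1$ and $\mathcal E=n\theta(1/M-\theta)\ge\sqrt n/(2M)$. ∎

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. "Large $n$" means larger than an absolute constant.

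## 3 Drift-triggered stochastic rounding (DTSR)

Consider residuals of size $\theta$. Guarded SR matches RN once it has about $1/\theta$ states. Alternatively, a unit can use RN while a counter watches the discarded residuals. The counter must raise an alarm before their sum exceeds the SR error $\sqrt{n\theta}$, which takes about $\sqrt{n\theta}$ states. The smaller of these two costs never exceeds $n^{1/3}$.

DTSR combines the two methods without knowing $\theta$. It climbs through levels as the total residual magnitude grows. Its parameters are a real $B\ge1$ and an integer $J\ge1$. For $0\le j<J$, set

$$A_j=B4^j,\qquad D_j=B2^j,\qquad G_j=\frac{B}{36(J-j)^2}.$$

**Algorithm 1 (DTSR).** Start at level $j=0$ in watch mode, with $w=0$. For each term $x$ with residual $r$:

1. Perform one step of the current mode.
   - *Watch mode.* Add $[x]$ and set $w\leftarrow\mathrm{SR}_{G_j}(w+r)$. If $|w|>D_j$, raise an alarm and enter guard mode with $f=0$.
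   - *Guard mode.* Perform one step of guarded SR of resolution $2^j$.
2. If $j<J$, then with probability $|r|/A_j$ discard $w$ or $f$ and move to level $j+1$. Levels below $J$ begin in watch mode with $w=0$. Level $J$ begins in guard mode with $f=0$.

The unit is faithful and clock-free. Its number of states is at most

$$\sum_{j<J}\big(72(J-j)^22^j+1\big)+\sum_{j\le J}2^j\le435\cdot2^J.$$

### 3.1 Accuracy on every input

**Theorem 2 (Error of DTSR).** *For any fixed terms $x_1,\dots,x_m$, let $A=\sum_k|r_k|$ and $T=\max_k|r_1+\dots+r_k|$. Then*

$$\mathbb E(\hat S_m-S_m)^2\le C\min\Big\{1+BA,\ \ B+T^2+\frac{A^2}{B8^J}\Big\}.$$

*Proof sketch.* Level $j$ discards about $D_j=\sqrt{BA_j}$ at most, and levels with $A_j\gg A$ are rarely reached. This gives the first bound. For the second, levels with $D_j\le4T$ contribute errors of order $T$. At higher levels only the counter's own noise can cause an alarm, and $G_j$ is chosen to make this rare. Appendix A contains the full proof. ∎

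**Corollary 3.** *For $n\ge16$ and $1\le M\le n^{1/3}$, some faithful clock-free unit with at most $M$ states has ratio at most $C\sqrt{n/M^3}$.*

*Proof.* For $M<870$, use SR and Proposition 1. Otherwise take the largest $J$ with $435\cdot2^J\le M$, and put $B=\sqrt{n/8^J}$. Then $1\le B\le C\sqrt{n/M^3}$. By Cauchy–Schwarz,

$$\frac{A^2}{B8^J}=\frac{BA^2}{n}\le B\sum_kr_k^2.$$

At any site, (2) gives $\mathbb EA\le2\mathcal E_{\rm SR}$ and $\mathbb E\sum_kr_k^2\le\mathcal E_{\rm RN}$. Doob's inequality gives $\mathbb ET^2\le8\mathcal E_{\rm RN}$. Now average Theorem 2 over the terms. ∎

### 3.2 Using a clock

A clock makes the watch counter cheaper. Split the counter into a coarse digit and a fine digit, and give each coarse value its own time slot. The counter runs only in the slot of its current coarse value. During that slot the clock identifies the coarse digit, so the two digits are never stored together. Most terms go unobserved, which is acceptable when they are i.i.d.

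Up to logarithms, the cost of watching falls from $\sqrt{n\theta}$ to $(n\theta)^{1/4}$ states. This meets the cost $1/\theta$ of guarding at $n^{1/5}$.

**Theorem 4 (Clocked construction).** *For large $n$, some faithful clocked unit with $O(n^{1/5}\log^{16}n)$ states has ratio at most $C$.*

Appendix B gives the construction and its proof.

## 4 Theoretical limits of a single rounding rule

Our hard sites have terms $\pm\theta$. Fair signs make RN accurate, so a competitive unit must stay nearly still. Biased signs make the sum drift, and the comparison with SR obliges the unit to follow.

### 4.1 Rules without state

One-state clocked units include every rule that compares the fractional part with a data-independent threshold, however the thresholds are scheduled or correlated.

**Proposition 5.** *For $n\ge16$, every one-state clocked unit has ratio greater than $\sqrt n/9$.*

*Proof.* Suppose $K\le\sqrt n/9$, and take $m=n$ and $\theta=n^{-1/2}$. Draw all of the unit's randomness in advance. Let $j_k\in\mathbb Z$ be its increment at step $k$ on the term $\theta$, minus its increment on $-\theta$.

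At the two constant sites $\theta$ and $-\theta$, we have $1+\mathcal E_{\rm SR}=\sqrt n$. The expected results are thus within $\sqrt n/3$ of $\pm\sqrt n$, and so $\mathbb E\sum_kj_k\ge\frac43\sqrt n$.

With fair signs, $\mathcal E_{\rm RN}=1$. Taking the variance over the signs and using $j_k^2\ge j_k$ gives

$$2K\ge\tfrac14\,\mathbb E\sum_k(j_k-2\theta)^2\ge\tfrac14(1-4\theta)\,\mathbb E\sum_kj_k+1\ge\frac{\sqrt n-1}3\ge\frac{\sqrt n}4.$$

This contradicts $K\le\sqrt n/9$. ∎

At the down-projection length $n=3072$, every such rule has ratio above 6.

### 4.2 Response versus variance

A *sign machine* has finitely many nodes, all reachable from a start node. At each step it reads an independent sign of mean $\beta$. Using its node, the sign and fresh randomness, it either emits an integer and moves to a node, or emits a real number and halts. Its output $Y$ is the sum of its emissions. We consider two kinds.

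- A *homogeneous* machine has at most $M$ nodes and a positive halting probability for every node and sign. Put $\Sigma=M$ and $\gamma=1$.
- A *layered* machine has layers $0,\dots,n$ of at most $M$ nodes each. It starts in layer 0, and every move goes to the next layer. Put $\Sigma=(nM)^{1/3}$ and $\gamma=2/3$.

Fix $|\beta|\le\frac12$ with $\mathbb E_\beta Y^2<\infty$. Let $F(v)$ be the expected future emission from node $v$. Let $Y_k$ be the sum of the first $k$ emissions plus $F$ of the current node, and let $Y_k=Y$ after halting. This is the martingale of conditional expectations of $Y$.

Write $d$ for an increment of this martingale and $\delta(v)=\mathbb E_\beta[|d|\mid v]$. Let $N(v)$ be the expected number of visits to $v$.

**Lemma 6 (Total variation).** *If $\operatorname{Var}_\beta Y\le V$, then $\sum_vN(v)\delta(v)\le2\Sigma(V+1)^\gamma$.*

*Proof.* Let $\phi$ be the piecewise linear interpolant of $y^2$ at the integers. It is convex, its slope jumps by 2 at each integer, and

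$$\max\{y^2,|y|\}\le\phi(y)\le y^2+\tfrac14.$$

Orthogonality of martingale increments gives $\mathbb E\sum d^2\le V$.

*Homogeneous machines.* We use a discrete form of Tanaka's formula. Before halting, $Y_k$ lies in $\Lambda=\{F(v):v\text{ a node}\}+\mathbb Z$. The midpoints between consecutive points of $\Lambda$ form at most $M$ cosets $\alpha+\mathbb Z$. Let $\Phi(y)=\sum_\alpha\phi(y-\alpha)$, with one term per coset. For $y\in\Lambda$,

$$\Phi(y')-\Phi(y)-\Phi'(y)(y'-y)=2\sum_{z}|y'-z|,$$

where $z$ ranges over the midpoints between $y$ and $y'$. The right side is nonnegative. If also $y'\in\Lambda$, each $2|y'-z|$ is at least the length of the gap centered at $z$. The right side is then at least $|y'-y|$.

Sum along the run and take expectations. The linear terms vanish, so the non-halting steps contribute at most $\mathbb E\Phi(Y)-\Phi(Y_0)\le M(V+\frac14)$ to $\mathbb E\sum|d|$. The single halting step contributes at most $\sqrt V$. The total is at most $2M(V+1)$.

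*Layered machines.* Run an independent copy $Y'_k$. By convexity, $\phi(Y_k-Y'_k)$ is a submartingale.

Both copies are at node $v$ with probability $N(v)^2$. Their difference is then an integer $j$, and $\phi(j+y)=\phi(j)+2jy+\phi(y)$. So the submartingale gains at least $\mathbb E|d-d'|\ge\delta(v)$ in conditional expectation. Hence

$$\sum_vN(v)^2\delta(v)\le\mathbb E\phi(Y-Y')\le2V+\tfrac14.$$

Also $\sum_vN(v)\delta(v)^2\le V$. There are at most $2nM$ nodes, so Hölder's inequality gives

$$\sum_vN\delta=\sum_v(N^2\delta)^{1/3}(N\delta^2)^{1/3}\le\big((2V+\tfrac14)\,V\cdot2nM\big)^{1/3}\le2\Sigma(V+1)^{2/3}.\qquad∎$$

Set $\beta_*=1/(100\Sigma)$.

**Lemma 7.** *Suppose a machine of either kind emits 0 on every move and 0 or 1 on halting. Then $p(\beta)=\mathbb E_\beta Y$ satisfies $|p(\beta_*)-p(0)|\le0.05$.*

*Proof.* Define $d$ and $\delta$ at bias $\beta$, and run the machine at bias $\beta'$. The likelihood ratio of one sign differs from 1 by at most $2|\beta'-\beta|$. Since $Y-p(\beta)=\sum d$ on every run,

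$$|p(\beta')-p(\beta)|\le2|\beta'-\beta|\sum_vN_{\beta'}(v)\delta(v).$$

Let $\beta'\to\beta$ and apply Lemma 6 with $V=\frac14$. This gives $|p'(\beta)|\le5\Sigma$. Integrate from 0 to $\beta_*$. ∎

**Theorem 8 (Response–variance inequality).** *If a homogeneous or layered sign machine has $\mathbb E_0Y^2\le V$, then*

$$\mathbb P_{\beta_*}\big(|Y|>44(V+1)^\gamma\big)\le0.2.$$

*Proof.* Define $Y_k$, $d$ and $\delta$ at bias zero. Give each node the charge

$$h(v)=\frac{\delta(v)}{4\Sigma(V+1)^\gamma}+\frac{\mathbb E_0[d^2\mid v]}{2(V+1)},$$

and let $H$ be the total charge along the run. Lemma 6 gives $\mathbb E_0H\le1$.

We first show that $H$ usually stays bounded at bias $\beta_*$. Modify the machine so that each visit to $v$ halts it with output 1 with probability $1-e^{-h(v)/20}$. Replace all other emissions by zero. The new machine has $p(\beta)=1-\mathbb E_\beta e^{-H/20}$, so $p(0)\le0.05$. By Lemma 7,

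$$\mathbb P_{\beta_*}(H>60)\le\frac{0.1}{1-e^{-3}}<0.11.$$

At bias $\beta_*$, an increment from $v$ has conditional mean at most $\beta_*\delta(v)$ in absolute value. Its conditional variance is at most $1.01\,\mathbb E_0[d^2\mid v]$.

Stop the original run just before the step whose charge would take the total above 60. Up to that time, the absolute conditional means sum to at most $2.4(V+1)^\gamma$. The conditional variances sum to at most $122(V+1)$. By Chebyshev's inequality, the centered sum exceeds $40\sqrt{V+1}$ in absolute value with probability below $0.08$.

The stopped run is the whole run when $H\le60$. Since $|Y_0|\le\sqrt V$ and $\gamma\ge\frac12$, the result follows. ∎

We will stop a clock-free unit at a geometric time, which may exceed $n$. Nothing is assumed about the unit at such lengths, so we also need a version without a moment hypothesis. It is proved in Appendix C.

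**Lemma 9.** *If a homogeneous machine has $\mathbb P_0(|Y|>s)\le0.01$ for some $s>0$, then $\mathbb P_{\beta_*}\big(|Y|>44(51s^2+1)\big)\le0.35$.*

### 4.3 Lower bounds for units with state

**Theorem 10 (Cost of site independence).** *For large $n$:*

1. *every clock-free unit with $M\le n^{1/3}$ states has ratio at least $c\,(n/M^3)^{1/2}$;*
2. *every clocked unit with $M\le n^{1/5}$ states has ratio at least $c\,(n/M^5)^{1/9}$.*

*Proof.* Let $\varepsilon$ be a small absolute constant, and choose the following parameters.

| Unit | $\Sigma$ | $\gamma$ | $\rho$ | $\theta$ |
|---|---|---|---|---|
| Clock-free | $M$ | $1$ | $(n/M^3)^{1/2}$ | $\varepsilon/(\rho M)$ |
| Clocked | $(nM)^{1/3}$ | $2/3$ | $(n/M^5)^{1/9}$ | $\varepsilon/(\rho^2M)$ |

Put $\Delta=\rho\Sigma$. In both rows, $\rho\ge1$, $\theta\le\varepsilon$, $\Delta\ge n^{1/3}$, and

$$n\theta=\varepsilon\Delta\Sigma,\qquad \rho\,n\theta^2=\varepsilon^2\Delta^{1/\gamma}.$$

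We use terms $\pm\theta$ whose signs have mean $0$ or $\beta_*$. Let $K=\varepsilon^2\rho$, and suppose the ratio is at most $K/2$. For a clocked unit we use only $m=n$. By averaging, we can fix its seed so that (3) holds with constant $K$ at both sites.

*Fair signs.* Here $\mathbb ES_m^2=\mathcal E_{\rm RN}\le n\theta^2$, so

$$\mathbb E_0\hat S_m^2\le2K(1+n\theta^2)+2n\theta^2\le6\varepsilon^2\Delta^{1/\gamma}. \tag{4}$$

*Biased signs.* Here $\mathcal E_{\rm SR}\le n\theta$ and $Kn\theta=\varepsilon^3\Delta^2$. For large $n$,

$$\mathbb E_{\beta_*}(\hat S_m-m\theta\beta_*)^2\le2K(1+n\theta)+2n\theta^2\le3\varepsilon^3\Delta^2.$$

If $n/60\le m\le n$, then $m\theta\beta_*\ge\varepsilon\Delta/6000$. Chebyshev's inequality gives

$$\mathbb P_{\beta_*}\big(\hat S_m\ge\varepsilon\Delta/12000\big)\ge1-C\varepsilon. \tag{5}$$

*Passing to a machine.* A clocked unit with a fixed seed is a layered machine with output $Y=\hat S_n$. By (4), Theorem 8 applies with $V=6\varepsilon^2\Delta^{3/2}$.

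Halt a clock-free unit before each term with probability $6/n$, emitting its read-out. This gives a homogeneous machine with output $Y=\hat S_\nu$, where $\nu$ is an independent geometric time. For large $n$,

$$\mathbb P(1\le\nu\le n)\ge0.995,\qquad \mathbb P(n/60\le\nu\le n)\ge0.8.$$

By (4), Lemma 9 applies with $s^2=1200\varepsilon^2\Delta$.

In both cases, at bias $\beta_*$, we get $|Y|\le C(\varepsilon^{4/3}\Delta+1)$ with probability at least $0.65$. But (5) gives $Y\ge\varepsilon\Delta/12000$ with probability at least $0.8(1-C\varepsilon)$. Choose $\varepsilon$ small and then $n$ large. The two events become disjoint, while their probabilities sum to more than one. ∎

### 4.4 Limitations

The grid is uniform, as in fixed point or within one floating-point binade, and the terms are exact reals. On the hard sites, a faithful unit moves at most one ulp per step. For faithful units, the lower bounds therefore apply to a $t$-bit accumulator started mid-binade whenever $n<2^{t-2}$. We do not prove the upper bounds across binades.

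The unit cannot read the accumulator. A rule that reads its last $b$ bits, such as ties-to-even with $b=1$, is covered by multiplying $M$ by $2^b$.

The upper bounds use the one-ulp floor in (3), and only Theorem 2 covers arbitrary terms. The constants are large, so we claim no practical gain for the constructions at GPT-2 lengths. For clocked units we find the memory needed for a constant ratio, but not the optimal ratio at every $M$. Proposition 5 shows that the clocked bound of Theorem 10 is loose at $M=1$.

## 5 Discussion and conclusion

Fix a sufficiently large constant target ratio. In the model of Section 2.3, the required state per accumulator is as follows.

| Design | Bits necessary and sufficient | Source |
|---|---|---|
| SR with a wider accumulator | $\frac12\log_2n+O(1)$ | Proposition 1 |
| Best clock-free unit | $\frac13\log_2n+O(1)$ | Corollary 3, Theorem 10 |
| Best clocked unit | $\frac15\log_2n+O(\log\log n)$ | Theorems 4 and 10 |

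The site-by-site recipe of Chatelain and de Oliveira Castro (2026) reaches ratio at most one with a single configuration bit, supplied by an experiment. Within this model, no stateless rule can replace that bit without losing a factor of order $\sqrt n$ at some site. Obtaining the same accuracy automatically, up to a constant factor, takes a logarithmic number of bits. It takes asymptotically fewer when they are used to detect drift as well as to extend the accumulator.

## Appendix A Proof of Theorem 2

Write $\|\cdot\|$ for the $L^2$ norm, and let $\pi_j$ be the probability of reaching level $j$. Let $T_j$ be the sum of the residuals processed in watch mode at level $j$. Let $f_j\in[0,1)$ be the last guard fraction at that level. Each is zero if its mode is not used. Let $Z$ be the sum of all SR errors made in guard mode. Then

$$\hat S_m-S_m=Z-\sum_j(T_j+f_j).$$

**Guard noise.** The summands of $Z$ are martingale differences, so (1) gives $\mathbb EZ^2\le A$.

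A level $j<J$ is left at most once, with probability $|r_k|/A_j$ at step $k$. From any point of the run, the expected remaining sum of $|r_k|$ at that level is therefore at most $A_j$. If $p_j$ is the probability of an alarm at level $j$, that level contributes at most $p_j2^{-j}A_j=p_jD_j$ to $\mathbb EZ^2$.

Level $J$ contributes at most $\pi_J2^{-J}A$, and $\pi_J\le A/A_{J-1}$. Hence

$$\mathbb EZ^2\le\sum_{j<J}p_jD_j+\frac{4A^2}{B8^J}. \tag{6}$$

**Levels reached.** A union bound gives $\pi_{j+1}\le\pi_j\min\{1,A/A_j\}$. Let $j_0\ge0$ be least with $B4^{j_0}\ge A$. Then $4^{j_0}\le1+4A/B$ and $\pi_{j_0+i}\le2^{-i(i-1)}$ for $i\ge0$. It follows that

$$\sum_j2^j\sqrt{\pi_j}\le C\sqrt{1+A/B},\qquad \sum_j16^j\pi_j\le C(1+A/B)^2. \tag{7}$$

**Watch noise.** Fix $j<J$. Let $e$ be the accumulated rounding error in $w$ at level $j$, frozen after an alarm. Let $H_j$ be the maximum of $|e|$, or zero if the level is not reached. Put

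$$\lambda=(G_jA_j)^{-1/2}=6(J-j)/D_j.$$

Since $\lambda G_j\le1$, (1) shows that each new error $\eta$ satisfies $\mathbb E\exp(\pm\lambda\eta)\le1+|r|/A_j$. The unit remains at level $j$ with probability $1-|r|/A_j\ge\frac12$, independently of $\eta$. Thus $\cosh(\lambda e)\mathbf 1\{\text{still at level }j\}$ is a nonnegative supermartingale from the time the level is entered.

When $|e|$ first reaches $y>0$, the unit stays at the level after that step with probability at least $\frac12$. The maximal inequality therefore gives $\mathbb P(H_j\ge y)\le4\pi_j\exp(-\lambda y)$. In particular,

$$\|H_j\|\le D_j\sqrt{\pi_j},\qquad \mathbb P(H_j\ge D_j/2)\le4\pi_j8^{j-J}. \tag{8}$$

Before the last watch step we have $|w|\le D_j$, so $|T_j|\le D_j+H_j+\frac12$. Since $D_j\ge1$,

$$\|T_j+f_j\|\le4D_j\sqrt{\pi_j}. \tag{9}$$

**First bound.** If $A\ge B$, sum (9), use (7), and add $f_J<1$. This gives $\|\sum_j(T_j+f_j)\|\le C\sqrt{BA}$.

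If $A<B$, then $|\sum_jT_j|\le A\le\sqrt{BA}$ and $\|\sum_jf_j\|\le\sum_j\sqrt{\pi_j}\le C$.

In either case, $\mathbb EZ^2\le A$ completes the bound $C(1+BA)$.

**Second bound.** Call a level $j<J$ *low* if $D_j\le4T$, and *high* otherwise. The $D_j$ of the low levels sum to at most $8T$. These levels contribute at most $8T$ to (6). By (9), they contribute at most $32T$ to $\|\sum_j(T_j+f_j)\|$.

Any sum of consecutive residuals has magnitude at most $2T$. An alarm at a high level therefore requires $H_j>D_j/2$, and (8) gives $p_j\le4\pi_j8^{j-J}$. By (7), the high levels contribute to (6) at most

$$4B8^{-J}\sum_j16^j\pi_j\le C\Big(B+\frac{A^2}{B8^J}\Big).$$

The number $R$ of alarms at high levels satisfies $\|R\|\le\sum_{j\text{ high}}\sqrt{p_j}\le2$. The watch steps at high levels form at most $R+1$ intervals, so their residuals sum to at most $2(R+1)T$ in magnitude. The fractions discarded at high levels and at level $J$ sum to at most $R+1$. Combining these estimates proves the second bound. ∎

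## Appendix B Proof of Theorem 4

Let $L=\lceil C_0\ln n\rceil$ for a large absolute constant $C_0$. Let $W_*$ be the least power of two that is at least $n^{1/5}$, and put $M_1=2L^2W_*$. We take $n$ large enough that $W_*\ge L$.

**Rounding.** The unit begins with guarded SR of resolution $L^{12}$. After each such step, it switches to RN with probability $|r|/L^{12}$. A detector runs alongside from the start. At its first alarm, the detector stops and the unit uses guarded SR of resolution $M_1$ for all remaining terms. The guard fraction is discarded at each switch.

**Detector.** The detector works in independent epochs of length $2N$, for $N=1,2,4,\dots$. Over the first half of an epoch, let $\Lambda=\max_k|r_k|/U_k$, with fresh uniform variables $U_k\in(0,1)$. Let $W$ be the least power of two that is at least $\max\{L,\Lambda^{1/4}\}$, capped at $W_*$. Only the running value of $W$ is stored. We have

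$$\mathbb P(\Lambda>y)\le Na/y\quad(y>0),\qquad \mathbb P(\Lambda\le y)\le e^{-Na/y}\quad(y\ge1). \tag{10}$$

For the second half, put $N'=\lfloor N/(2W+1)\rfloor$, and do nothing if $N'=0$. Otherwise let $Q=\min\{N',\lfloor W^2/L\rfloor\}$ and $\ell=\lfloor N'/Q\rfloor$. Then

$$\frac N{12W}\le Q\ell\le\frac NW,\qquad \ell\le\max\Big\{1,\frac{NL}{W^3}\Big\}. \tag{11}$$

Run $Q$ rounds, each made of $2W+1$ slots of $\ell$ steps, labeled $-W,\dots,W$. An integer $w$ starts at zero. In each round, use only the slot labeled by the value of $w$ at the start of that round.

In this slot, start from $v=0$ and set $v\leftarrow\mathrm{SR}_{1/M_1}(v+r)$ at each step. At its end, set $w\leftarrow w+\mathrm{SR}_1(v)$ and $v\leftarrow0$. Raise an alarm whenever $|v|>L$ or $|w|>W$.

**State count.** Inside a used slot, the clock and $W$ determine $w$, so only $v$ is stored. Outside it, we store $w$ and a flag recording whether the round's slot has been used. There are $O(L)$ values of $W$, so the detector has $O(L^2M_1)$ states. The whole unit has $O(L^{14}M_1)=O(n^{1/5}L^{16})$ states.

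**Error decomposition.** Let $\tau$ be the smaller of $m$ and the alarm time. The first phase processes an expected residual magnitude of at most $L^{12}$, so its noise has variance at most 1. At most two guard fractions are lost. If $X$ is the sum of the residuals processed by RN, then

$$\mathcal E\le C\Big(1+\mathbb EX^2+\mathbb P(\tau<m)\frac{ma}{M_1}\Big),\qquad \mathbb EX^2\le2\mu^2\,\mathbb E\tau^2+2m\operatorname{Var}r. \tag{12}$$

Both estimates use the fact that the mode at each step is chosen before its term is read.

**Comparison with RN.** By (12), $\mathbb EX^2\le2\mathcal E_{\rm RN}$. If $\max\{\mathbb Er^2,m\mu^2\}\ge a/M_1$, then (2) gives $ma/M_1\le\mathcal E_{\rm RN}$, which suffices. Suppose instead that both quantities are below $a/M_1$. We show that alarms are rare.

Since $a^2\le\mathbb Er^2$, we have $a\le1/M_1$. Any test begun by time $m$ has $N\le m$, and hence $Na\le W_*^4$. By (10), $Na\le LW^4$ except with probability $e^{-L}$. When this holds,

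$$N|\mu|\le\sqrt{Na/M_1}\le W^2/2.$$

Consider the counters continued past any alarm. The increments of $v$ have magnitude at most 1, mean $\mu$, and variance at most $2a/M_1$. By (11), the total variance and absolute mean in one slot are each at most 1. Over all rounds, $w+v$ has absolute drift at most $W/2$ and total conditional variance at most $\frac54Q\le2W^2/L$.

We use the inequality of Freedman (1975). A martingale starting at zero, with increments bounded by 2 and total conditional variance at most $s^2$, reaches magnitude $y$ with probability at most $2\exp(-y^2/(2s^2+4y))$.

Apply it with $y=L-1$ to each slot and with $y=W/2$ to each test. Each resulting probability is at most $2e^{-L/24}$. For large $C_0$, a union bound gives $\mathbb P(\tau<m)\le1/n$. Thus $\mathcal E\le C(1+\mathcal E_{\rm RN})$ at every site.

**Comparison with SR.** Suppose an epoch satisfies

$$N|\mu|\ge16000\big(L^2+\sqrt{Na}\big). \tag{13}$$

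With probability at least $0.99$, we have $\Lambda\le100Na$. In that case $W^2\le N|\mu|/400$, and in particular $N'\ge1$.

Up to and including an alarm, $|w+v|\le3W$. By optional stopping, the final mean of $w+v$ is $\mu$ times the expected number of terms the test reads. By (11), the test ends without an alarm with probability at most

$$\frac{3W}{|\mu|Q\ell}\le\frac{36W^2}{N|\mu|}\le0.09.$$

Each epoch satisfying (13) thus raises an alarm with probability at least $0.9$.

For $\mu\ne0$, let $N_0$ be the first power of two satisfying (13). All later epochs satisfy it too, and epoch $N$ ends by time $4N$. Hence $\mathbb E\tau^2\le\sum_{i\ge0}(4N_02^i)^210^{-i}\le CN_0^2$. The number $\frac12\min\{m,N_0\}$ violates (13), so

$$\mu^2\,\mathbb E\tau^2\le C\mu^2\min\{m,N_0\}^2\le C(L^4+ma).$$

The final bound is trivial for $\mu=0$. If $ma\ge L^4$, then (12) and $\operatorname{Var}r\le a$ give $\mathbb EX^2\le Cma$.

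If $ma<L^4$, put $A=\sum_k|r_k|$. Given the terms, the RN phase is entered with probability at most $A/L^{12}$, and $|X|\le A$. Therefore

$$\mathbb EX^2\le\frac{\mathbb EA^3}{L^{12}}\le\frac{(1+ma)^3}{L^{12}}\le8.$$

In both cases, (12) and (2) give $\mathcal E\le C(1+\mathcal E_{\rm SR})$. ∎

## Appendix C Proof of Lemma 9

Work first at bias zero. Call a node $v$ *good* if there is a number $\chi(v)$ such that the future emission from $v$ is within $s$ of $\chi(v)$ with probability at least $0.9$. The start node is good, and we take $\chi=0$ there. Call the other nodes *bad*.

For a run from a good node $v$, let $W$ be the emission so far, plus $\chi$ of the current good node, minus $\chi(v)$. After halting, let $W$ be the total emission minus $\chi(v)$. Call a step from a good node *exceptional* if it enters a bad node or changes $W$ by more than $4s$. This depends only on the transition and its emission.

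Say that the run *fails* if its total emission differs from $\chi(v)$ by more than $s$. The strong Markov property gives two facts.

- After entering a bad node, the run fails with conditional probability at least $0.1$.
- After reaching $|W|>2s$ at a good node or on halting, it fails with conditional probability at least $0.9$.

An exceptional step implies one of these two events. From the start node, failure has probability at most $0.01$. An exceptional step therefore occurs with probability at most $0.1$.

Replace each exceptional step from a node $u$ by halting with emission $\chi(u)$, which leaves $W$ unchanged. This defines a homogeneous machine with at most $M$ nodes. Call its output $Y'$.

From any good node, the second fact shows that the new machine reaches $|W|>2s$ with probability at most $1/9$. When it first does so, $|W|\le6s$. Iterating gives $\mathbb P_0(|Y'|>6js)\le9^{-j}$, and so

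$$\mathbb E_0Y'^2\le36s^2\sum_{j\ge0}(2j+1)9^{-j}\le51s^2.$$

By Theorem 8, $\mathbb P_{\beta_*}\big(|Y'|>44(51s^2+1)\big)\le0.2$.

The indicator that a replacement occurs is the zero–one output of a homogeneous machine on the same nodes. By Lemma 7, a replacement has probability at most $0.15$ at bias $\beta_*$. Without a replacement, $Y=Y'$. Adding the two probabilities proves the lemma. ∎

## References

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *IEEE Symposium on Foundations of Computer Science*, 2021.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6), 1996.

Y. Chatelain and P. de Oliveira Castro. Stochastic rounding in low-precision transformer inference: A variable-precision emulation study of a small GPT-2. arXiv:2610.01889, 2026.

M. P. Connolly, N. J. Higham, and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM Journal on Scientific Computing*, 43(1), 2021.

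E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis. What is new in stochastic rounding: a survey on theory, hardware, and applications. arXiv:2603.06060, 2026.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

M. Mikaitis and W. Woolfenden. Analysis and detection of stagnation in floating-point summation. arXiv:2610.10819, 2026.

R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10), 1978.

P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A second-moment theory for floating-point reduction trees. arXiv:2607.18758, 2026.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.

L. Xia, M. Anthonissen, M. Hochstenbach, and B. Koren. Improved stochastic rounding. arXiv:2006.00489, 2020.
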